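\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\sf A Short Proof of Posterior Contraction in\\ Sparse Bayesian Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse probit factor models describe many binary responses through a few latent traits. Li, Gibbons and Ro\v{c}kov\'a stated that, under a spike-and-slab Indian Buffet Process prior, the posterior contracts at the Hellinger rate $\sqrt{k_0S\log^2 J/n}$. Here there are $n$ subjects, $J$ items and $k_0$ true factors, each loading on at most $S$ items. We give an elementary, self-contained proof of this theorem and of its companion bound on the number of factors. Once the traits are integrated out, every response probability is the Gaussian measure of a cone, and scale invariance makes its logarithm globally Lipschitz in the loadings. This fact replaces the Kullback--Leibler expansions, the general testing theory and the random matrix estimates of the original argument. The proof also closes two gaps in that argument.
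\end{abstract}

\noindent{\it Keywords:} Posterior contraction; Probit factor model; Spike-and-Slab LASSO; Indian Buffet Process; Hellinger affinity

\section{Introduction}

Multidimensional Item Response Theory (MIRT) explains the answers to a test or questionnaire by unobserved traits of the respondents. When items outnumber respondents, it is natural to ask that each trait affect only a few items, and to let the data decide how many traits there are.

In the probit model, the answers of subjects $i=1,\dots,n$ to items $j=1,\dots,J$ are conditionally independent, with
\begin{equation}\label{eq:model}
Y_{ij}\mid\theta_i,B\sim\text{Bernoulli}\big(\Phi(B_j'\theta_i+d_j)\big).
\end{equation}
Here $B_j'$ is row $j$ of the loading matrix $B$, the vector $D=(d_j)$ holds the intercepts, and the trait matrix $\Theta=(\theta_{ik})$ has independent standard normal entries.

For linear factor models, posterior contraction under sparsity was studied by Pati et al.\ \cite{pati}. Ro\v{c}kov\'a and George \cite{rg} combined the Spike-and-Slab LASSO (SSL) with the Indian Buffet Process (IBP) and bounded the posterior number of factors. Ohn and Kim \cite{ok} later recovered that number consistently with a two-parameter IBP. Li, Gibbons and Ro\v{c}kov\'a \cite{lgr} brought the SSL-IBP prior to model \eqref{eq:model}. Their main asymptotic result is the contraction rate in their Theorem 3.5, which builds on the dimension bound in their Theorem 3.4.

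The argument in \cite{lgr} is the only one we know for these two theorems, and it works conditionally on $\Theta$. It expands the Kullback--Leibler divergence and its variation, estimates a small-ball probability for $(B,\Theta)$, and bounds a Hellinger entropy through the norm of a Gaussian matrix. It also imports evidence and testing lemmas from \cite{gv} and prior estimates from \cite{pati,rg}.

We integrate $\Theta$ out and show that nearby loading matrices have comparable likelihoods for \emph{every} dataset. The evidence bound then holds deterministically, and rounding the loadings reduces contraction to Markov's inequality on a finite set. None of the tools just listed is needed. The only result we quote is Hoeffding's inequality.

Several ingredients are borrowed. The latent Gaussian form of the probit model is classical \cite{ac}. So is the use of the Hellinger affinity on a finite model; see \cite[Section 2]{birge}. Transferring bounds from the prior predictive law to the true law is the idea behind Kleijn's remote contiguity \cite{kleijn}. The prior tail bound for the dimension goes back to \cite{rg}, and the restriction to nearly sparse matrices follows \cite{pati,lgr}. Our count of nearly orthogonal vectors is a variant of Welch's bound \cite{welch}. Each is proved below in the form we use.

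Section \ref{sec:example} uses an example to show what a proof has to overcome. Section \ref{sec:model} sets out the prior and states the results, and Section \ref{sec:disc} comments on their scope. The Appendix contains the complete proofs.

\section{Dense Columns under the Prior}\label{sec:example}

One might hope that the prior alone rules out dense loading matrices. It does not. Under the IBP with intensity $1/J$, the first column draws a weight $c_1\sim\text{Beta}(1/J,1)$ and then includes each item with probability $c_1$. It includes all $J$ items with probability
\[
E\,c_1^J=\frac1{J^2+1}.
\]
Given this event, the expected number of inclusions beyond the second column is at most $1/(J+1)$, so a bound on the number of factors does not remove it. When $k_0S\to\infty$, this probability is far above the level $e^{-Ck_0S\log J}$ at which a set can be discarded for its small prior mass.

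The proof of Lemma B.1 in \cite{lgr} reaches that level by treating the column counts as binomial, which they are only conditionally on the weights. Our Lemma \ref{lem:sparse} uses the data instead. Items with zero true loadings have nearly orthogonal centered responses, and few such vectors can be well correlated with a low-dimensional space of traits.

A second gap occurs in Appendix B.2 of \cite{lgr}. There a small-ball term for $\Theta$ of the form $(q_n/2\pi)^{nk_0/2}$, with $q_n\to0$, is bounded below by $e^{-O(k_0S\log J)}$, although $k_0S\log J=o(n)$. No such term arises after $\Theta$ is integrated out.

\section{Sparse Probit MIRT}\label{sec:model}

Let $\psi(x\mid\lambda)=\frac\lambda2e^{-\lambda|x|}$. The SSL-IBP prior on $B\in\mathbb R^{J\times\infty}$ can be generated as
\begin{gather*}
v_l\overset{\text{iid}}\sim\text{Beta}(\alpha,1),\qquad c_k=v_1\cdots v_k,\qquad \gamma_{jk}\mid c\overset{\text{ind}}\sim\text{Bernoulli}(c_k),\\
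B_{jk}=\gamma_{jk}U_{jk}+(1-\gamma_{jk})V_{jk}.
\end{gather*}
The slab variables $U_{jk}\sim\psi(\cdot\mid\lambda_1)$ and the spike variables $V_{jk}\sim\psi(\cdot\mid\lambda_{0k})$ are independent of each other and of $\Gamma=(\gamma_{jk})$ and $c=(c_k)$. We write $\Pi$ for the joint law of these variables, $\Theta$ and $Y$. We write $P_{B_0}$ and $E_{B_0}$ for the law of $Y$ and its expectation when $B=B_0$.

The asymptotic analysis in \cite{lgr} places the prior on $(B,\Theta)$ and uses the linear predictor $B_j'\theta_i$, which is the case $D=0$. We allow any fixed intercepts with $\max_j|d_j|\le\bar d$ for a constant $\bar d$.

\subsection{Probit Likelihood Ratios}

Given $B$, the response vectors $Y_1,\dots,Y_n$ are independent with a common mass function $f_B$ on $\{0,1\}^J$. Let $\|B\|_1=\sum_{j,k}|B_{jk}|$. The following estimate is proved in Appendix \ref{app:lip}.

\begin{proposition}\label{prop:lip}
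Put $L=3+\bar d^2$. For all $B,\tilde B$ of finite $\ell_1$ norm and all $y\in\{0,1\}^J$,
\[
|\log f_B(y)-\log f_{\tilde B}(y)|\le LJ\,\|B-\tilde B\|_1 .
\]
\end{proposition}

Derivative bounds for normal log-probabilities, with constants that depend on the covariance matrix, appear in \cite{dp,seq}. What matters here is that $L$ does not depend on the size of the loadings or on the number of columns.

\subsection{Posterior Asymptotics}

The quantities $J,k_0,S$ and $B_0$ may depend on $n$. Only the first $k_0\ge1$ columns of $B_0$ are nonzero. Each has at most $S$ nonzero entries, and $\bar S\le S$ is their average number. We use two assumptions of \cite{lgr}:
\[
\text{(A)}\quad n<J\ \text{ and }\ k_0S\log^2J/n\to0;\qquad\qquad
\text{(B)}\quad \|B_0\|_2<\sqrt{\bar S},
\]
where $\|\cdot\|_2$ is the spectral norm. Their assumption (C), on the true linear predictors, is not needed. The prior is calibrated by
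\begin{equation}\label{eq:calib}
\alpha=1/J,\qquad \lambda_1<e^{-2},\qquad \lambda_{0k}\ge 2J^2k^3n/S\quad(k\ge1).
\end{equation}
For $k\le k_0$, the last condition is implied by the one in Theorem 3.4 of \cite{lgr}. That statement leaves the later columns unspecified, and for them we take the condition used in the proof of their Lemma B.1. The slab parameter $\lambda_1$ is a positive constant or, more generally, satisfies $\log(1/\lambda_1)=O(\log J)$.

The effective dimension $K(B)$ is the index of the last column $k$ containing an entry with
\begin{equation}\label{eq:threshold}
|B_{jk}|\ge\frac1{\lambda_{0k}-\lambda_1}\log\frac{\lambda_{0k}(1-c_k)}{\lambda_1c_k}.
\end{equation}
The first result limits how far it can overshoot.

\begin{theorem}[{\cite[Theorem 3.4]{lgr}}]\label{thm:dim}
Under (A), (B) and \eqref{eq:calib}, there is a constant $C_0$ such that
\[
E_{B_0}\Pi\big(K(B)>C_0k_0S\mid Y\big)\longrightarrow0 .
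\]
\end{theorem}

The proof is in Appendix \ref{app:dim}. For the main result, the loss is the root-average-squared Hellinger distance between the laws of the vectors $Y_i$ induced by two loading matrices. These laws do not depend on $i$, so
\[
H_n^2(B,B_0)=\sum_{y\in\{0,1\}^J}\Big(\sqrt{f_B(y)}-\sqrt{f_{B_0}(y)}\Big)^2 .
\]

\begin{theorem}[{\cite[Theorem 3.5]{lgr}}]\label{thm:main}
Under (A), (B) and \eqref{eq:calib}, there is a constant $C_0'$ such that
\[
E_{B_0}\Pi\bigg(H_n(B,B_0)>C_0'\sqrt{\frac{k_0S\log^2J}{n}}\ \bigg|\ Y\bigg)\longrightarrow0 .
\]
\end{theorem}

The proof, in Appendix \ref{app:main}, shows where the two logarithms come from. The posterior uses $O(k_0S\log J)$ slab entries, and recording the position and rounded value of each takes $O(\log J)$ bits.

\section{Discussion}\label{sec:disc}

Although the marginal probit likelihood has no closed form, it is easier to control than the conditional one, because the same inequality bounds both the numerator and the denominator of the posterior. We do not know whether the second logarithm in the rate can be removed for this prior.

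Neither our proof nor the one in \cite{lgr} treats a prior on the intercepts, and the statement would have to change in that case. Suppose the only nonzero loading is $B_{0,11}=b$, with $d_1=\sqrt{1+b^2}$ and all other intercepts zero. The data have the same law for $b=1/4$ and $b=1/2$. Contraction in $H_n$, evaluated at the true intercepts, would force the posterior of $\|B_1\|$ to concentrate at both values.

\begin{thebibliography}{99}
\bibitem{ac} Albert, J.~H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88, 669--679.
\bibitem{birge} Birg\'e, L. (2014). About the non-asymptotic behaviour of Bayes estimators. arXiv:1402.3695.
\bibitem{dp} Dolgikh, S. and Potanin, B. (2026). mnorm: An R package for calculation and differentiation of conditional multivariate normal densities and probabilities. arXiv:2607.15382.
\bibitem{gv} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.
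\bibitem{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem{seq} \emph{Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions} (2026). arXiv:2612.27537.
\bibitem{kleijn} Kleijn, B.~J.~K. (2016). On the frequentist validity of Bayesian limits. arXiv:1611.08444.
\bibitem{lgr} Li, J., Gibbons, R. and Ro\v{c}kov\'a, V. (2025). Sparse Bayesian multidimensional item response theory. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2476786. Numbering follows the March 2025 version of arXiv:2310.17820.
\bibitem{ok} Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. \emph{Bayesian Anal.} 17, 491--514.
\bibitem{pati} Pati, D., Bhattacharya, A., Pillai, N.~S. and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Ann. Statist.} 42, 1102--1130.
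\bibitem{rg} Ro\v{c}kov\'a, V. and George, E.~I. (2016). Fast Bayesian factor analysis via automatic rotations to sparsity. \emph{J. Amer. Statist. Assoc.} 111, 1608--1622.
\bibitem{welch} Welch, L.~R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 397--399.
\end{thebibliography}

\appendix
\section{Sparse Probit MIRT: Proofs}

Put $s=k_0S$ and $\ell=s\log J$. By (A), we have $\ell\to\infty$, $s=o(\ell)$, $\ell=o(n)$ and $n<J$. Constants do not depend on $n$, and $n$ is taken large throughout. The likelihood ratio is
\[
R_B=\prod_{i=1}^n\frac{f_B(Y_i)}{f_{B_0}(Y_i)} .
\]

\subsection{Proof of Proposition \ref{prop:lip}}\label{app:lip}

\begin{proof}
The vector $Y_i$ records the signs of $W=B\theta_i+D+\varepsilon_i$, where $\varepsilon_i\sim N(0,I_J)$ is independent noise. Thus $W\sim N(D,\Sigma)$ with $\Sigma=I_J+BB'$, and $f_B(y)$ is the probability that $W$ lies in an orthant $O_y$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and let $E_y$ denote expectation given $W\in O_y$. Put $Z=\Sigma^{-1/2}(W-D)$ and $\nu=\Sigma^{-1/2}D$. Gaussian tails justify both differentiations under the integral below.

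Since $O_y$ is a cone,
\[
f_B(y)=\int_{O_y}u^J\phi_\Sigma(uw-D)\,dw\qquad\text{for every }u>0 .
\]
Differentiating at $u=1$ gives $E_y[Z'(Z+\nu)]=J$. Now $\|Z\|^2\le2Z'(Z+\nu)+\|\nu\|^2$, the difference being $\|Z+\nu\|^2$. Also $\|\nu\|^2\le\|D\|^2\le\bar d^2J$. Hence
\[
E_y\|Z\|^2\le(2+\bar d^2)J .
\]
Next move $B$ in a direction $\Delta$, so that $\Sigma$ has derivative $\Delta B'+B\Delta'$. Differentiating the Gaussian density gives
\[
\frac{d}{dt}\log f_{B+t\Delta}(y)\Big|_{t=0}=E_y[Z'AZ]-\Tr A,\qquad A=\Sigma^{-1/2}\Delta B'\Sigma^{-1/2}.
\]
Both $\Sigma^{-1/2}$ and $B'\Sigma^{-1/2}$ have spectral norm at most one, so $\|A\|_2\le\|\Delta\|_2\le\|\Delta\|_1$. The derivative is therefore at most $(3+\bar d^2)J\|\Delta\|_1$ in absolute value, whatever $B$ is. Integrate along the segment from $B$ to $\tilde B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}

\begin{proof}
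We first bound the evidence from below, using three independent prior events.

\emph{The spikes are small.} By \eqref{eq:calib}, $nJ/\lambda_{0k}\le S/(2Jk^3)\le1/2$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
\begin{equation}\label{eq:spike}
E\,e^{nJ\|V\|_1}=\prod_{k\ge1}(1-nJ/\lambda_{0k})^{-J}\le e^{2S}.
\end{equation}
So $nJ\|V\|_1\le\ell$ with probability at least $1/2$. As $Ec_k=(J+1)^{-k}$, we also have $E\|\Gamma\|_1=1$, and $\|B\|_1$ is almost surely finite.

\emph{$\Gamma$ is the support of $B_0$.} The $\text{Beta}(1/J,1)$ density is at least $1/J$. With probability at least $(2J^2)^{-k_0}$, we therefore have $v_1\in[\frac1{2J},\frac1J]$ and $v_2,\dots,v_{k_0}\in[1-\frac1{2J},1]$. Condition on such values. Then $\frac1{4J}\le c_k\le\frac1J$ for $k\le k_0$, so the first $k_0$ columns of $\Gamma$ are correct with probability at least
\[
(4J)^{-s}(1-1/J)^{Jk_0}\ge(16J)^{-s}.
\]
The later columns are conditionally independent of these. Their expected number of ones is $Jc_{k_0}\sum_{r\ge1}(J+1)^{-r}=c_{k_0}\le1/2$. Altogether, $\Gamma$ is correct with probability at least $\frac12(32J^3)^{-s}$.

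\emph{The slabs are accurate.} By (B), $\|B_0\|_1\le\sqrt s\,\|B_0\|_F\le\sqrt{sk_0}\,\|B_0\|_2\le s$. An interval of radius $J^{-2}$ about $x$ has slab probability at least $\lambda_1J^{-2}e^{-|x|-1}$. So $|U_{jk}-B_{0,jk}|\le J^{-2}$ on the whole support of $B_0$ with probability at least $(\lambda_1J^{-2})^se^{-2s}$.

The three events hold together with probability at least $e^{-O(\ell)}$. When they do, $nJ\|B-B_0\|_1\le\ell+s\le2\ell$, and Proposition \ref{prop:lip} gives $R_B\ge e^{-2L\ell}$. Thus, for an integer constant $C_1\ge1$,
\begin{equation}\label{eq:evidence}
\int R_B\,\Pi(dB)\ge e^{-C_1\ell}\qquad\text{for every dataset.}
\end{equation}
Equivalently, $P_{B_0}(Y=y)\le e^{C_1\ell}\,\Pi(Y=y)$ for all $y\in\{0,1\}^{n\times J}$. Let $F$ be any event, possibly involving $\Theta$ and $Y$. Multiplying by $\Pi(F\mid Y=y)$ and summing over $y$ gives
\begin{equation}\label{eq:transfer}
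E_{B_0}\Pi(F\mid Y)\le e^{C_1\ell}\,\Pi(F).
\end{equation}

Now set $C_0=C_1+1$ and $K=C_0s$, so that
\begin{equation}\label{eq:tail}
J\sum_{k>K}Ec_k=(J+1)^{-K}\le e^{-C_0\ell}.
\end{equation}
Condition \eqref{eq:threshold} says that $(1-c_k)\psi(B_{jk}\mid\lambda_{0k})\le c_k\psi(B_{jk}\mid\lambda_1)$. Given $c$, it therefore has probability at most $2c_k$. Hence $\Pi(K(B)>K)\le2e^{-C_0\ell}$, and \eqref{eq:transfer} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Call an event $F$ \emph{negligible} if $E_{B_0}\Pi(F\mid Y)\to0$. By \eqref{eq:transfer}, this holds whenever $\Pi(F)=o(e^{-C_1\ell})$. It also holds if $F$ depends only on $Y$ and $P_{B_0}(F)\to0$. Keep $K=C_0s$ and define
\[
G=\Big\{\gamma_{jk}=0\text{ for all }j\text{ and }k>K,\quad nJ\|V\|_1\le C_0\ell,\quad \max_{j\le J,\,k\le K}|U_{jk}|\le J/\lambda_1\Big\}.
\]
By \eqref{eq:tail} and \eqref{eq:spike}, $\Pi(G^c)\le e^{-C_0\ell}+e^{2S-C_0\ell}+JKe^{-J}$, so $G^c$ is negligible.

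\begin{proof}
By Lemma \ref{lem:sparse} below, we may restrict attention to $G^*=G\cap\{\|\Gamma\|_1\le C_2\ell\}$. On $G^*$, form $\bar B$ from $B$ by setting the spike entries to zero and rounding the slab entries toward zero to multiples of $J^{-2}$. Then
\begin{equation}\label{eq:round}
nJ\|B-\bar B\|_1\le C_3\ell,\qquad C_3=C_0+C_2 .
\end{equation}
The matrix $\bar B$ has at most $C_2\ell$ nonzero entries. Each has $JK\le J^2$ possible positions and at most $2J^3/\lambda_1$ possible values. So $\bar B$ lies in a nonrandom finite set $\mathcal N$ with
\[
\log|\mathcal N|\le C_2\ell\log(1+2J^5/\lambda_1)=O(\ell\log J).
\]

Let $\rho(B)=\sum_y\sqrt{f_B(y)f_{B_0}(y)}=1-H_n^2(B,B_0)/2$, so that $E_{B_0}\sqrt{R_B}=\rho(B)^n$. By Markov's inequality and a union bound, with $P_{B_0}$-probability at least $1-1/J$,
\[
\sqrt{R_A}\le J|\mathcal N|\,\rho(A)^n\qquad\text{for all }A\in\mathcal N .
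\]
Fix such data. By \eqref{eq:round} and Proposition \ref{prop:lip}, the functions $f_B$ and $f_{\bar B}$ agree within a factor $e^{LC_3\ell/n}$. Using this once for $R$ and once for $\rho$, we get on $G^*$
\[
R_B\le e^{LC_3\ell}J^2|\mathcal N|^2\rho(\bar B)^{2n}
\le e^{2LC_3\ell}J^2|\mathcal N|^2\rho(B)^{2n}
\le\exp\big\{C_4\ell\log J-nH_n^2(B,B_0)\big\}
\]
for a constant $C_4$. Bayes' formula and \eqref{eq:evidence} now give
\[
\Pi\big(G^*\cap\{nH_n^2(B,B_0)>(C_4+1)\ell\log J\}\mid Y\big)\le e^{C_1\ell-\ell\log J}\longrightarrow0 .
\]
Since $\ell\log J=k_0S\log^2J$, the theorem holds with $C_0'=\sqrt{C_4+1}$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For some constant $C_2$, the event $G\cap\{\|\Gamma\|_1>C_2\ell\}$ is negligible.
\end{lemma}

\begin{proof}
Call item $j$ \emph{strong} if $\gamma_{jk}=1$ and $|U_{jk}|\ge1$ for some $k\le K$. Call it \emph{null} if row $j$ of $B_0$ is zero; at most $s$ items are not null. Let $X_j\in[-1,1]^n$ have entries $X_{ij}=Y_{ij}-\Phi(d_j)$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the span of the first $K$ columns of $\Theta$. Put $\kappa=\phi(\bar d)/2$, where $\phi$ is the standard normal density.

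\emph{Step 1: on $G$, outside a negligible event, every strong item has $\|QX_j\|^2\ge\kappa^2n/2$.}
Work under $\Pi$, condition on a value of $(\Gamma,U,V)$ in $G$, and fix a strong item $j$. Let $r\ge1$ be the Euclidean norm of the first $K$ entries of $B_j$, and put $Z_i=r^{-1}\sum_{k\le K}B_{jk}\theta_{ik}\sim N(0,1)$. The vector $Z=(Z_i)$ satisfies $QZ=Z$. Expanding $\|QX_j-\kappa Z\|^2\ge0$ gives
\[
\|QX_j\|^2\ge\sum_{i=1}^n\xi_i,\qquad \xi_i=2\kappa Z_iX_{ij}-\kappa^2Z_i^2 .
\]
The Gaussian variable $B_j'\theta_i+\varepsilon_{ij}$ has covariance $r$ with $Z_i$. Its variance is $\sigma^2\le r^2+\|V\|_1^2+1\le4r^2$, and $Y_{ij}$ indicates that it exceeds $-d_j$. Hence
\[
E[Z_iX_{ij}]=(r/\sigma)\,\phi(d_j/\sigma)\ge\kappa .
\]
The $\xi_i$ are thus i.i.d.\ with $E\xi_i\ge\kappa^2$ and $|\xi_i|\le1+Z_i^2$. For $0<t\le1/4$,
\[
Ee^{-t\xi_i}\le1-t\kappa^2+t^2E\big[(1+Z_i^2)^2e^{(1+Z_i^2)/4}\big],
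\]
which is at most $e^{-3t\kappa^2/4}$ for a small constant $t$. By Markov's inequality, $\sum_i\xi_i<\kappa^2n/2$ has probability at most $e^{-t\kappa^2n/4}$. The union over items has probability at most $Je^{-t\kappa^2n/4}=o(e^{-C_1\ell})$, because $\ell=o(n)$.

\emph{Step 2: on $G$, outside a negligible event, there are $O(s)$ strong items.}
Hoeffding's inequality \cite{hoeffding} states that a sum of $n$ independent centered variables in $[-1,1]$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2n)}$. Under $P_{B_0}$, the entries $X_{ij}$ of the null items are independent and centered. So, outside a negligible event, $|X_j'X_l|\le3\sqrt{n\log J}$ for all distinct null $j,l$.

Suppose the set $T$ of strong null items has size $m\ge1$. Step 1, the Cauchy--Schwarz inequality and $\|Q\|_F^2\le K$ give
\[
\Big(\frac{\kappa^2nm}2\Big)^2\le\Big[\Tr\Big(Q\sum_{j\in T}X_jX_j'\Big)\Big]^2
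\le K\sum_{j,l\in T}(X_j'X_l)^2\le K\big(mn^2+9m^2n\log J\big).
\]
That is, $\kappa^4/4\le K/m+9K\log J/n$. The last term tends to zero, so $m\le8K/\kappa^4$. The number of strong items is therefore at most $M=s+\lfloor8K/\kappa^4\rfloor=O(s)$.

\emph{Step 3: few strong items imply few slab entries.}
Put $N=\sum_{j\le J,\,k\le K}\gamma_{jk}$, which equals $\|\Gamma\|_1$ on $G$. For a constant $b>0$, let $F$ be the event that $N>3b\ell$ and at most $M$ items are strong. Condition on $c$ and put $\mu=J\sum_{k\le K}c_k$.

If $\mu\le b\ell$, then $E[e^N\mid c]\le e^{(e-1)\mu}\le e^{2b\ell}$, so $\Pi(F\mid c)\le e^{-b\ell}$. Suppose instead that $\mu>b\ell$. The items fail to be strong independently, each with probability $\prod_{k\le K}(1-c_ke^{-\lambda_1})\le e^{-\mu/(2J)}$. Since $M\le J/2$,
\[
\Pi(F\mid c)\le\binom JM e^{-\mu(J-M)/(2J)}\le J^Me^{-b\ell/4}.
\]
The last bound thus holds in both cases. As $J^M=e^{O(\ell)}$, a large enough $b$ makes $F$ negligible. Together with Step 2, this proves the lemma with $C_2=3b$.
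\end{proof}

\end{document}
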